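# SHARP DIMENSIONALITY REDUCTION WITH ONE PERMUTATION AND ONE FAST TRANSFORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Do, Gan, Chen, Nguyen and Tran proved that a Structurally Random Matrix (SRM) with random signs embeds $N\ge d$ points of $\mathbb R^d$ into $O(\epsilon^{-2}\log^3N)$ dimensions with distortion $\epsilon$. They left open the analysis of the *global* randomizer, which permutes the coordinates. We determine its embedding dimension. For every flat orthonormal transform,

$$O\Big(\epsilon^{-2}\log N\cdot\log\frac{e\log N}{\log d}\Big)$$

rows suffice with probability $1-1/d$, and $O(\epsilon^{-2}\log^2N/\log d)$ rows suffice with probability $1-1/N$. Both bounds are tight for the Walsh–Hadamard transform. In particular, a single subsampled FFT attains the optimal dimension $O(\epsilon^{-2}\log N)$ for polynomially many points. For an arbitrary set, we match the Gaussian-width bound up to one logarithm that does not depend on $d$.

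***Index Terms***— Johnson–Lindenstrauss embedding, structurally random matrix, random permutation, Gaussian width.

## 1. INTRODUCTION

Structurally random matrices originate in compressed sensing [2], where they replace dense measurement matrices by operators that can be applied in time $O(d\log d)$. An SRM has the form

$$\Phi=\sqrt{d/M}\;\mathbf D\mathbf F\mathbf R, \tag{1}$$

with the following independent factors.

- $\mathbf R$ is the randomizer. The *local* randomizer is a diagonal matrix of random signs. The *global* randomizer is a uniformly random permutation matrix. Their product is the *signed global* randomizer.
- $\mathbf F$ is a fixed $d\times d$ orthogonal or unitary matrix with $|F_{ij}|\le\sqrt{\kappa/d}$. The Fourier, cosine and Walsh–Hadamard matrices have $\kappa\le2$.
- $\mathbf D$ keeps each coordinate independently with probability $M/d\le1$, so $\Phi$ has $M$ rows on average.

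Given a set $\mathcal P\subset\mathbb R^d$ of at most $N$ points, we want

$$(1-\epsilon)\|u-u'\|^2\le\|\Phi u-\Phi u'\|^2\le(1+\epsilon)\|u-u'\|^2\qquad(u,u'\in\mathcal P). \tag{2}$$

The Johnson–Lindenstrauss (JL) lemma [3] achieves this with a dense matrix of $O(\epsilon^{-2}\log N)$ rows, which is optimal in general [4]. The main theorem of Do et al. [1] gives (2) for the local randomizer with $M=O(\epsilon^{-2}\log^3N)$ and probability $1-1/N$. That paper closes by proposing the global randomizer as future work.

We show that the global randomizer is strictly better than the local one, and by how much. The matrix is still applied in $O(d\log d)$ time with one call to the transform. The cost is $O(d\log d)$ random bits instead of $O(d)$.

## 2. BACKGROUND

For the local randomizer, the bound of [1] has since been lowered to $O(\epsilon^{-2}\log^2N)$; see [7, 8]. Better bounds for large $N$ come from the restricted isometry property (RIP). JL distributions give RIP matrices [5]. Conversely, Krahmer and Ward [6] showed that RIP of order $\log N$, together with random signs, gives (2).

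For fixed $\epsilon$, the RIP estimate of Haviv and Regev [9] then yields $O(\log N(\log\log N)^2\log d)$ rows. A recent estimate of Burstein et al., reported in [10], lowers this to $O(\log N\,\log\log N\,\log(ed/\log N))$. That route can go no further, because of the RIP lower bound of Błasiok et al. [11]. Our bound has no factor that grows with $d$, and its dependence on $\epsilon$ is exactly $\epsilon^{-2}$.

Multi-stage constructions [12, 13, 14] attain $O(\epsilon^{-2}\log N)$ rows in $O(d\log d)$ time when $\log N$ is below roughly $\epsilon\sqrt d$. In that range they save our factor $\log(e\log N/\log d)$. Our bound has no such restriction. The closest construction is Chiclana's [15], which places a signed permutation between two transforms and is optimal when $\epsilon^{-2}\log^3N\lesssim d$.

For a general set of Gaussian width $W$, at constant success probability, Oymak, Recht and Soltanolkotabi [16] obtained $O(\epsilon^{-2}W^2\log^4d)$ rows for the local randomizer. Sun and Xu [17] removed the dependence on $d$ by using three signed Hadamard transforms and $O(\epsilon^{-2}W^2\log^4(e+W/\epsilon))$ rows. They also proved that two such transforms admit no bound free of $d$. With a signed permutation, we need one transform and $O(\epsilon^{-2}W^2\log(e+W/\epsilon))$ rows.

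Three ideas in our proof come from earlier work.

- Sorting rows by the magnitudes of coarse approximations is due to Bourgain [18] and Haviv and Regev [9].
- Covering numbers were derived from mistake-driven online updates by Zhang [19].
- Charging all scales to one convex potential is the principle behind Talagrand's ellipsoid theorem [20].

The new step is to use as the potential the squared subgaussian norm of a vector's empirical distribution. This norm governs random permutations, and we show that its square is smooth with a constant independent of $d$.

## 3. THEORETICAL ANALYSIS

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. Numbered constants stay fixed.

**Theorem 3.1.** *Let $\mathcal P\subset\mathbb R^d$ have at most $N$ points, where $N\ge d\ge2$. Let $0<\epsilon<1$ and put $k=\log N/\log d$. Let $\mathbf R$ be the signed global randomizer, or let it be the global randomizer and suppose that all points have the same coordinate sum.*

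*(i) If $M\ge C\kappa^2\epsilon^{-2}\log N\,\log(ek)$, then (2) holds with probability at least $1-1/d$.*

*(ii) If $M\ge C\kappa^2\epsilon^{-2}k\log N$, then (2) holds with probability at least $1-1/N$.*

Unsigned permutations fix constant vectors, which is the reason for the condition on sums. It costs one coordinate to remove: if $\bar u$ is the mean of the entries of $u$, use the map $u\mapsto(\Phi(u-\bar u\mathbf 1),\sqrt d\,\bar u)$.

*Proof.* We first fix notation and collect the standard inequalities that we use.

Call a vector *admissible* if it is arbitrary in the signed case, or has sum zero in the unsigned case. For a set $T$ of admissible unit vectors, put

$$W(T)=E\sup_{w\in T}|\langle \gamma,w\rangle|,\qquad G(v)=\sup_{w\in T}|\langle v,\mathbf Rw\rangle|,$$

where $\gamma$ is a standard Gaussian vector. Unless stated otherwise, the propositions below concern the following general setting:

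- $T$ is finite and $p\ge\max\{1,W(T)^2\}$;
- $A$ is a fixed real $n\times d$ matrix with rows $a_i$ and entries in $[-1,1]$, and $z=A\mathbf Rw$ for $w\in T$;
- $\rho_1,\dots,\rho_n$ are independent Bernoulli variables of mean $q$, independent of $\mathbf R$, and $\Delta(f)=\sum_i(\rho_i-q)f_i$.

Functions of vectors act coordinatewise, and $\operatorname{av}$ denotes the average of the coordinates. Define

$$\|v\|_\psi=\inf_{t>0}\ t\operatorname{av}e^{v^2/t^2}.$$

This is the Amemiya form of the subgaussian norm. It is a norm because the expression is jointly convex and homogeneous in $(v,t)$.

For $v\ne0$, let $t$ attain the infimum and put $m=\operatorname{av}e^{v^2/t^2}$. Comparing $t$ with $2t$ and using Jensen's inequality gives $tm\le2tm^{1/4}$, so $m\le2^{4/3}$. Also,

$$\operatorname{av}e^{v^2/\|v\|_\psi^2}\le m^{1/m^2}\le2,\qquad \|v\|_\psi\le e\|v\|_\infty. \tag{3}$$

The estimate $\log Ee^{\Delta(f)}\le q\sum_if_i^2e^{|f_i|}$ gives Bernstein's inequality in the following form. If $\operatorname{av}(f^2e^{|f|/B})\le\sigma^2$, then

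$$P\{|\Delta(f)|>2\sigma\sqrt{qnt}+Bt\}\le2e^{-t}. \tag{4}$$

We also use Talagrand's concentration inequality [23, Ch. 12]. If $\Xi=\max_f|\Delta(f)|$ over a finite family with $\|f\|_\infty\le B$ and $q\|f\|^2\le\sigma^2$, then

$$P\{\Xi>C(E\Xi+\sigma\sqrt t+Bt)\}\le e^{-t}\qquad(t\ge1). \tag{5}$$

The first proposition contains the only distributional property of $\mathbf R$ that we need.

**Proposition 3.1.** *For $v\ne0$,*

$$E\exp\frac{G(v)^2}{C_1\|v\|_\psi^2}\le e^p. \tag{6}$$

*Proof.* Permutation distributions are negatively associated [21]. Thus, for a uniform permutation $\pi$ and nonnegative functions $\phi_l$ that are all nondecreasing or all nonincreasing,

$$E\prod_l\phi_l(v_{\pi(l)})\le\prod_l\operatorname{av}\phi_l(v).$$

In the signed case, average over the signs and apply this to $|v|$. It gives $Ee^{\langle v,\mathbf Rw\rangle}\le\prod_l\operatorname{av}\cosh(w_lv)$.

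In the unsigned case, we may subtract from $v$ its mean. This leaves $\langle v,\mathbf Rw\rangle$ unchanged and at most doubles $\|v\|_\psi$. Separating the positive and negative $w_l$ by Cauchy–Schwarz gives $Ee^{\langle v,\mathbf Rw\rangle}\le\prod_l(\operatorname{av}e^{2w_lv})^{1/2}$.

In both cases, (3) and the moment generating function bound for centered subgaussian variables show that

$$Ee^{\langle v,\mathbf Rw\rangle}\le\exp(C\|v\|_\psi^2\|w\|^2)\quad\text{for every admissible }w.$$

For a linear process with this property, Talagrand's comparison theorem [20], [22, §8.6] states that

$$P\{G(v)>C\|v\|_\psi(W(T)+t)\}\le2e^{-t^2}\qquad(t\ge0).$$

Integrating this tail gives (6) for large enough $C_1$. □

Put $\Lambda(v)=\frac{C_1}2\|v\|_\psi^2$. By (6) and the arithmetic–geometric mean inequality,

$$E\exp\big(G(v)-\Lambda(v)/2\big)\le e^p\quad\text{for every }v. \tag{7}$$

For each $v$, fix a subgradient $x(v)$ of the convex function $\Lambda$ at $v$.

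**Proposition 3.2.** *For all $v,a\in\mathbb R^d$,*

$$|\langle x(v),a\rangle|\le C_1\|v\|_\psi\|a\|_\psi,\qquad \Lambda(v+a)\le\Lambda(v)+\langle x(v),a\rangle+C_2\|a\|_\infty^2. \tag{8}$$

*Proof.* The first inequality follows by bounding the directional derivatives of a squared norm. For the second, let $\alpha=\|a\|_\infty>0$ and let $\sigma$ be a random sign. Since $\Lambda(v-a)\ge\Lambda(v)-\langle x(v),a\rangle$, it suffices to prove

$$E\|v+\sigma a\|_\psi^2\le\|v\|_\psi^2+C\alpha^2. \tag{9}$$

If $\|v\|_\psi\le\alpha$, this follows from the triangle inequality and (3).

Otherwise, take $t$ and $m$ as above and put $s^2=t^2+2\alpha^2$. For a standard normal variable $\gamma$, we have $e^{y^2/s^2}=Ee^{\sqrt2\gamma y/s}$. Together with $\cosh y\le e^{y^2/2}$, this gives

$$E_\sigma e^{(v_j+\sigma a_j)^2/s^2}\le E_\gamma e^{\sqrt2\gamma v_j/s+\gamma^2\alpha^2/s^2}=\frac st\,e^{v_j^2/t^2}.$$

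Using $s$ in the definition of the norm, we obtain

$$E\|v+\sigma a\|_\psi\le\frac{s^2m}t=\|v\|_\psi+\frac{2m^2\alpha^2}{\|v\|_\psi}\le\|v\|_\psi+\frac{13\alpha^2}{\|v\|_\psi}.$$

The variance of $\|v+\sigma a\|_\psi$ is at most $\|a\|_\psi^2\le e^2\alpha^2$. Adding it to the squared mean proves (9). □

Next we approximate $z$ at every scale. The important point is that all scales share one budget of size $O(p)$.

**Proposition 3.3.** *There are sets $\mathcal N_{j,b}\subset\mathbb R^n$, indexed by integers $j\ge0$ and $b\ge1$, that depend only on $A$ and satisfy $|\mathcal N_{j,b}|\le2e^b$. There is also an event $\mathcal E$, determined by $\mathbf R$ and of probability at least $1-e^{-p}$, on which the following hold for every $w\in T$.*

*(a) There are integers $b_j\ge1$ and vectors $g_j\in\mathcal N_{j,b_j}$ with*

$$\|z-g_j\|_\psi\le C2^j\quad(j\ge0),\qquad\sum_{j\ge0}4^j(b_j-1)\le Cp. \tag{10}$$

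*(b) We can write $z=Ax+y$, where $\|y\|_\psi\le C$ and $|\langle x,v\rangle|\le C\sqrt p\,\|v\|_\psi$ for all $v$. In particular, $\|x\|_1\le C\sqrt p$.*

*Proof.* **Words and weights.** Put $\theta=16C_2$. A *letter* is a tuple $(j,l,\sigma,i)$ with integers $j\ge0$ (its level) and $l\ge1$, a sign $\sigma$, and a row index $i$. For a finite word $\omega$, define

$$v_\omega=\sum_{(j,l,\sigma,i)\in\omega}\frac{\sigma\sqrt{\theta4^jl}}{2C_2}\,a_i,\qquad H(\omega)=\sum_{(j,l,\sigma,i)\in\omega}4^jl.$$

For words whose letters all have level at least $j$, also define

$$\mu_j(\omega)=\prod_{(j',l,\sigma,i)\in\omega}\frac{e^{-(j'-j)-2l}}n,\qquad L_j(\omega)=\sum_{(j',l,\sigma,i)\in\omega}(j'-j+3l).$$

The one-letter words have total weight $2(1-e^{-1})^{-1}(e^2-1)^{-1}<1/2$. Hence $\sum_\omega\mu_j(\omega)\le2$. Let $\mathcal E$ be the event

$$\sum_\omega\mu_0(\omega)\exp\big(G(v_\omega)-\Lambda(v_\omega)/2\big)\le2e^{2p}. \tag{11}$$

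By (7) and Markov's inequality, $P(\mathcal E)\ge1-e^{-p}$. Fix $\mathbf R\in\mathcal E$ and $w\in T$.

**A correction procedure.** Call $r\in\mathbb R^n$ *$j$-small* if, for every integer $l\ge1$, at most $ne^{-l}$ coordinates satisfy $r_i^2>\theta4^jl$. Summing this tail bound shows that then $\|r\|_\psi\le C_32^j$.

The *residual* of a word is $r=z-Ax(v_\omega)$. By (8), the empty word has residual $z$. Start with the empty word, at a level $j_0$ for which $z$ is $j_0$-small. At level $j$, proceed as follows.

- If the residual is not $j$-small, take the least $l$ that violates the definition. Choose $i$ uniformly among the coordinates with $r_i^2>\theta4^jl$. Append $(j,l,\operatorname{sign}r_i,i)$ and repeat.
- If the residual is $j$-small, record the current word as $\omega_j$. Move to level $j-1$, or stop if $j=0$.

For $j>j_0$, let $\omega_j$ be empty. Write $P'$ and $E'$ for the randomness of this procedure. Each row is chosen among more than $ne^{-l}$ candidates. So, whenever $\mu_j(\omega)$ is defined,

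$$P'\{\text{the procedure passes through }\omega\}\le\mu_j(\omega)e^{L_j(\omega)}. \tag{12}$$

**The budget.** Consider one appended letter, and put $s=\sqrt{\theta4^jl}<|r_i|$. By (8), the quantity $\langle v_\omega,\mathbf Rw\rangle-\Lambda(v_\omega)$ increases by at least

$$\frac{s|r_i|}{2C_2}-\frac{s^2}{4C_2}\ge\frac{s^2}{4C_2}=4\cdot4^jl.$$

Every word that the procedure can reach therefore satisfies $G(v_\omega)\ge4H(\omega)+\Lambda(v_\omega)$.

Stop the procedure after any fixed number of letters, or earlier if it terminates. Since $L_0\le3H$, inequalities (11) and (12) show that the stopped word satisfies

$$E'\exp\big(H(\omega)+\Lambda(v_\omega)/2\big)\le2e^{2p}.$$

As $H$ is at least the number of letters, the procedure terminates almost surely. Fatou's lemma and Jensen's inequality now give

$$E'\big[H(\omega_0)+\Lambda(v_{\omega_0})/2\big]\le3p. \tag{13}$$

Some outcome therefore has $\Lambda(v_{\omega_0})\le6p$. Taking $x=x(v_{\omega_0})$ and using (8) proves (b). The bound on $\|x\|_1$ comes from $v=\operatorname{sign}x$.

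**The nets.** Put $\beta_j=E'L_j(\omega_j)$. Summing letter by letter gives $\sum_j4^jL_j(\omega_j)\le5H(\omega_0)$. Thus $\sum_j4^j\beta_j\le15p$.

For $f\in\mathbb R^n$, let $m_j(f)$ be the total $\mu_j$-weight of the words with $\|f-Ax(v_\omega)\|_\psi\le C_32^j$. By (12) and Jensen's inequality,

$$m_j(z)\ge E'e^{-L_j(\omega_j)}\ge e^{-\beta_j}.$$

Let $\mathcal N_{j,b}$ be a maximal subset of $\{f:m_j(f)\ge e^{-b}\}$ whose pairwise $\psi$-distances exceed $2C_32^j$. It depends only on $A$. Its elements correspond to disjoint sets of words, each of weight at least $e^{-b}$, so it has at most $2e^b$ elements. Taking $b_j=\lfloor\beta_j\rfloor+1$ and using maximality proves (a). □

We now pass to the **setting of Theorem 3.1**. Let $T$ contain one normalized difference for each pair of points, so that $|T|\le N^2/2$ and $W(T)^2\le4\log N$. Take

$$n=d,\qquad q=M/d,\qquad p=8\log N=8k\log d.$$

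Let $A$ be $\sqrt{d/\kappa}$ times the real or the imaginary part of $\mathbf F$. Then $\operatorname{av}(Ax)^2\le\|x\|^2$ for real $x$. Moreover, $\|\Phi w\|^2-1$ is the sum of $(\kappa/M)\Delta(z^2)$ over the two choices of $A$. It is enough to show, for each choice, that

$$\max_{w\in T}|\Delta(z^2)|\le\epsilon M/(2\kappa). \tag{14}$$

**Proposition 3.4.** *In this setting, on $\mathcal E$, every $w\in T$ satisfies $\|z\|_\psi\le C\sqrt k$. If $k\log N\le d$, then also $\operatorname{av}(z^4e^{cz^2/k})\le Ck$.*

*Proof.* Write $z=Ax+y$ as in Proposition 3.3(b). Let $I$ index the $\lfloor d^{3/4}\rfloor$ largest entries of $|x|$. The vector $v=\mathbf 1_I\operatorname{sign}x$ has $\|v\|_\psi\le4/\sqrt{\log d}$, as the choice $t^2=4/\log d$ shows. Hence

$$\|Ax_I\|_\infty\le\|x_I\|_1\le C\sqrt k.$$

For $r=Ax_{I^c}$ we have

$$\|r\|_\infty^2\le Cp,\qquad\operatorname{av}r^2\le\|x_{I^c}\|^2\le\|x\|_1^2d^{-3/4}\le Cp\,d^{-3/4}.$$

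For small $c$, it follows that $e^{cr^2/k}\le d^{1/8}$ coordinatewise, and so

$$\operatorname{av}e^{cr^2/k}\le1+C(p/k)d^{-5/8}\le C.$$

Thus $\|r\|_\psi\le C\sqrt k$, which proves the first claim.

If $k\log N\le d$, then $p\le8\sqrt{d\log d}$, and therefore

$$\operatorname{av}(r^4e^{cr^2/k})\le Cp^2d^{-5/8}\le Ck.$$

At each coordinate, $|z|\le3\max\{|Ax_I|,|r|,|y|\}$. Where the first term is the largest, $z^4e^{cz^2/k}\le Ckz^2$, and $\operatorname{av}z^2\le1$. After decreasing $c$, the other two cases contribute $O(k)$ and $O(1)$ to the average. □

**Proof of (ii).** Here $k\log N\le M\le d$. Condition on $\mathbf R\in\mathcal E$ and apply (4) with $t=p$ to each $z^2$. We get

$$\max_{w\in T}|\Delta(z^2)|\le C\big(\sqrt{Mkp}+kp\big),$$

which implies (14). The failure probability, summed over both choices of $A$, is at most $2(1+2|T|)e^{-p}\le1/N$.

Part (i) cannot afford this union bound at the large coordinates of $z$. We will instead take a union bound over their locations.

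Return to the general setting. Let $J\ge1$ be a fixed integer such that, on $\mathcal E$, $\|z\|_\psi\le2^J$ for all $w\in T$. Take $g_0,\dots,g_{J-1}$ from Proposition 3.3 and put $g_J=0$. Then $\|z-g_j\|_\psi\le C_42^j$ for $0\le j\le J$.

Fix $\tau\ge1$ and put $\tau_j=2^j\tau$. Place coordinate $i$ in $S_j$ if $j$ is the largest index in $\{1,\dots,J-1\}$ with $|(g_j)_i|>\tau_j$. Place it in $S_0$ if there is no such index. Define

$$\bar z=\min\{|z|,3\tau_j\}\quad\text{on }S_j,$$

$$h_0=(|z-g_0|-\tau_0/4)_+,\qquad h_j=(|g_{j-1}-g_j|-\tau_j/4)_+\quad(1\le j\le J),\qquad h=\sum_{j=0}^Jh_j.$$

Telescoping gives $|z-g_j|\le\tau_j/2+h$. On $S_j$ we have $|g_{j+1}|\le2\tau_j$, and so $|z|\le3\tau_j+h$. If $j\ge1$, we also have $\tau_j/2\le|z|+h$ on $S_j$. Consequently,

$$\bar z\le|z|\le\bar z+h,\qquad\sum_{j\ge1}\tau_j^2|S_j|\le8(\|z\|^2+\|h\|^2). \tag{15}$$

**Proposition 3.5.** *Let $\lambda\ge1$, and put*

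$$V=q\max_{w\in T}\big(n+\|z\|^2+\|h\|^2\big),\qquad\Gamma=Jp+\tau^2(p+4^J\lambda).$$

*On $\mathcal E$, outside an event of probability at most $e^{-\lambda}$,*

$$\max_{w\in T}|\Delta(\bar z^2)|\le C\big(\sqrt{V\Gamma}+\Gamma\big).$$

*Proof.* First fix a deterministic set $S$ of rows, a level $j$ and $t\ge1$. Put

$$\Xi=\max_{w\in T}\big|\Delta(\mathbf 1_S\min\{z^2,9\tau_j^2\})\big|,\qquad v=\sum_{i\in S}\rho_i\xi_ia_i,$$

where the $\xi_i$ are independent random signs. The function $y\mapsto\min\{y^2,9\tau_j^2\}$ vanishes at zero and is $6\tau_j$-Lipschitz. Symmetrization and contraction [23, Ch. 11], followed by Cauchy–Schwarz, give

$$E_\rho\Xi\le C\tau_jE_{\rho,\xi}G(v)\le C\tau_j\sqrt{Q\,E\|v\|_\psi^2},\qquad Q=E_{\rho,\xi}\frac{G(v)^2}{\|v\|_\psi^2},$$

with the convention $0/0=0$. By Jensen's inequality and (6), $E_{\mathbf R}e^{Q/C_1}\le e^p$. So $Q\le C_1(p+t)$ except with probability $e^{-t}$.

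If $s\ge1$ rows of $S$ are selected, then $\|v\|_\psi^2\le8s\operatorname{av}e^{v^2/(4s)}$. Each coordinate of $e^{v^2/(4s)}$ has $\xi$-expectation at most $\sqrt2$. Hence $E\|v\|_\psi^2\le12q|S|$.

Now apply (5) conditionally on $\mathbf R$. Except with probability $2e^{-t}$,

$$\Xi\le C\Big(\tau_j\sqrt{q|S|(p+t)}+\tau_j\sqrt{qt\min\{\tau_j^2|S|,\max_w\|z\|^2\}}+\tau_j^2t\Big). \tag{16}$$

The set $S_j$ is determined by $(g_j,\dots,g_{J-1})$, and these vectors come from deterministic nets. Apply (16) for every $j<J$, every $(b_j,\dots,b_{J-1})$ and every corresponding choice of net points, with

$$t_j=\lambda+3\sum_{i=j}^{J-1}b_i.$$

The total failure probability is at most

$$2e^{-\lambda}\sum_{j<J}\Big(\sum_{b\ge1}2e^{-2b}\Big)^{J-j}\le e^{-\lambda}. \tag{17}$$

For the indices belonging to any one $w$, (10) gives

$$\sum_{j<J}4^jt_j\le C(p+4^J\lambda). \tag{18}$$

By (16), the set $S_0$ contributes at most $C(\tau\sqrt{V(p+t_0)}+\tau^2t_0)$ to $|\Delta(\bar z^2)|$. The other sets contribute at most

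$$C\sum_{j=1}^{J-1}\Big(\sqrt{q\tau_j^2|S_j|}\,\sqrt{p+\tau_j^2t_j}+\tau_j^2t_j\Big).$$

By Cauchy–Schwarz, (15) and (18), both contributions are at most $C(\sqrt{V\Gamma}+\Gamma)$. □

**Proof of (i).** Work in the setting of Theorem 3.1, and put $\ell=\log(ek)$. By Proposition 3.4 we can choose $J$ with $4^J\le Ck$. Take $\lambda=8\log d=p/k$ and $\tau^2=C_5\ell$, where $C_5$ is large. Then $\Gamma\le Cp\ell\le CM$.

Each $h_j$ has the form $(|f|-\tau_j/4)_+$ with $\|f\|_\psi\le B_j:=2C_42^j$. Wherever $h_j>0$, we have $f^2\ge h_j^2+\tau_j^2/16$. So (3) gives

$$\operatorname{av}\big(e^{h_j^2/B_j^2}-1\big)\le2e^{-\tau^2/(64C_4^2)}\le k^{-12}. \tag{19}$$

It follows that $(\operatorname{av}h^8)^{1/8}\le C2^Jk^{-3/2}\le C/k$. Thus $V\le CM$, and Proposition 3.5 yields

$$\max_{w\in T}|\Delta(\bar z^2)|\le C\sqrt{Mp\ell}. \tag{20}$$

It remains to treat $Y=z^2-\bar z^2$. By (15),

$$0\le Y\le\min\{z^2,\ 2|z|h,\ 2\bar zh+h^2\}.$$

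Since $\operatorname{av}z^2\le1$ and $\|z\|_\psi\le C\sqrt k$, Cauchy–Schwarz gives successively

$$\operatorname{av}Y\le C/k,\qquad\operatorname{av}Y^4\le C,\qquad\operatorname{av}(Y^2e^{cY/k})\le C.$$

*Case 1: $M\ge k^2p$.* Condition on $\mathbf R$ and apply (4) with $t=p$. Except with probability $2|T|e^{-p}$, every $w\in T$ satisfies

$$|\Delta(Y)|\le C(\sqrt{Mp}+kp)\le C\sqrt{Mp}.$$

*Case 2: $M<k^2p$.* Here $q\sum_iY_i\le CM/k\le C\sqrt{Mp}$, so we need only bound $\sum_i\rho_iY_i$ from above. For a fixed vector $h_j$ satisfying (19),

$$E\exp\Big(B_j^{-2}\sum_i\rho_i(h_j)_i^2\Big)\le e^{Mk^{-12}}\le e^\lambda.$$

Thus $\sum_i\rho_i(h_j)_i^2\le B_j^2(\lambda+t)$ except with probability $e^{-t}$.

For $j=0$, condition on $\mathbf R$, take $t=p$, and use a union bound over $T$. For $j\ge1$, take $t=t_{j-1}$ and use a union bound over those tuples $(g_{j-1},\dots,g_{J-1})$ for which (19) holds. By (17), the total failure probability is at most $|T|e^{-p}+e^{-\lambda}$. Cauchy–Schwarz and (18) now give

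$$\Big(\sum_i\rho_ih_i^2\Big)^{1/2}\le C\sqrt p+C\sum_{j=1}^J2^j\sqrt{t_{j-1}}\le C\sqrt{Jp}\le C\sqrt{p\ell}.$$

Also $\sum_i\rho_i\bar z_i^2\le CM$ by (20). Using $Y\le2\bar zh+h^2$, we obtain $\sum_i\rho_iY_i\le C\sqrt{Mp\ell}$.

In both cases $\max_w|\Delta(z^2)|\le C\sqrt{Mp\ell}$, which implies (14). The failure probability, summed over both choices of $A$, is at most

$$2\big((1+2|T|)e^{-p}+2e^{-\lambda}\big)\le4d^{-6}\le1/d.$$

This completes the proof of Theorem 3.1. □

The same propositions apply to sets of any cardinality.

**Theorem 3.2.** *Let $\mathbf R$ be either global randomizer, and let $T$ be any set of admissible unit vectors. Let $\epsilon,\delta\in(0,1)$ and $\lambda=\log(e/\delta)$. If $1\le M\le d$ and*

$$M\ge C\kappa^2\epsilon^{-2}\big(W(T)^2+\lambda\big)\lambda\log(eM),$$

*then $\sup_{w\in T}\big|\|\Phi w\|^2-1\big|\le\epsilon$ with probability at least $1-\delta$.*

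*Proof.* Since $\Phi$ takes finitely many values, a finite subset of $T$ witnesses all failures. So assume that $T$ is finite. We prove (14) for each choice of $A$ by sampling in stages.

Put $M_s=\min\{2^sM,d\}$, and let $s_0$ be the first index with $M_{s_0}=d$. Start with the set $I_{s_0}$ of all rows. Obtain $I_{s-1}$ from $I_s$ by keeping each row with probability $M_{s-1}/M_s\ge1/2$. Then $I_0$ is distributed as the set selected by $\mathbf D$. Put

$$Z_s(w)=M_s^{-1}\sum_{i\in I_s}z_i^2.$$

We have $Z_{s_0}\le1$, and we must show that $|Z_0-Z_{s_0}|\le\epsilon/(2\kappa)$ on $T$.

Fix $s\ge1$. By Chernoff's bound, $|I_s|\le2M_s$ except with probability $e^{-M_s/3}$. Condition on such a set $I_s$, which is independent of $\mathbf R$. If it is empty, then $Z_{s-1}=Z_s$. Otherwise apply Propositions 3.3 and 3.5 to its rows, with parameters

$$\lambda_s=\lambda+s+2,\qquad p_s=W(T)^2+\lambda_s.$$

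Proposition 3.3(b) allows $4^J\le Cp_s$, so $J\le C\log(eM_s)$. By (3), $\|f\|_\infty\le\sqrt{\log(2n)}\,\|f\|_\psi$ on $\mathbb R^n$. The choice $\tau=C\sqrt{\log(eM_s)}$ therefore makes $h=0$ and $\bar z=|z|$. Except with probability $2e^{-\lambda_s}$, we get

$$\max_T|Z_{s-1}-Z_s|\le C\Big(\sqrt{\eta_s(1+\max_TZ_s)}+\eta_s\Big),\qquad\eta_s=\frac{p_s\lambda_s\log(eM_s)}{M_s}.$$

Now $\eta_s\le Cs^32^{-s}(W(T)^2+\lambda)\lambda\log(eM)/M$. By hypothesis, $\sum_s\sqrt{\eta_s}$ is at most a small multiple of $\epsilon/\kappa$. Downward induction shows that $\max_TZ_s\le2$ at every stage and that the errors sum to at most $\epsilon/(2\kappa)$.

The failure probability for each $A$ is at most $\sum_{s=1}^{s_0}(2e^{-\lambda_s}+e^{-M_s/3})\le\delta/2$. □

## 4. LOWER BOUNDS

We test the analysis on worst-case inputs rather than by simulation. The inputs are vectors supported on subspaces of $\mathbb F_2^m$, the obstruction used in [7, 11].

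**Theorem 4.1.** *Let $\mathbf F$ be the Walsh–Hadamard matrix of sufficiently large order $d=2^m$. Suppose that $d^3\le N\le\exp(d^{0.9})$, $\epsilon\le c$ and $M\le d/2$. For each of the three randomizers there is a set of at most $N$ points, with equal coordinate sums in the unsigned global case, for which the following hold.*

*(i) For either global randomizer, (2) holds with probability at least $1-c$ only if $M\ge c\epsilon^{-2}\log N\,\log(ek)$.*

*(ii) For either global randomizer, (2) holds with probability at least $1-1/N$ only if $M\ge c\epsilon^{-2}k\log N$.*

*(iii) For the local randomizer, (2) holds with probability at least $1-1/N$ only if $M\ge c\epsilon^{-2}\log^2N$.*

*Proof.* Let $s=2^r$ be the largest power of two with $(2d)^s<N$. Then $s\ge2$, $s\asymp k$, $r\asymp\log(ek)$ and $m-r\ge m/10$. Let $\mathcal P$ consist of the origin and all vectors in $\{0,\pm1\}^d$ with $s$ nonzero entries. In the unsigned case, keep only those of sum zero. This set is invariant under $\mathbf R$.

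For each $r$-dimensional subspace $U\subset\mathbb F_2^m$, choose a character $\chi$ that is nontrivial on $U$. Then $\chi\mathbf 1_U\in\mathcal P$. Its transform is a multiple of the indicator of a coset $B_U$ of $U^\perp$, which has size $d/s$. With $q=M/d$ and $\nu=M/s$, property (2) therefore implies

$$|\Delta(\mathbf 1_{B_U})|\le\epsilon\nu\quad\text{for every }U. \tag{21}$$

We use the reverse Chernoff bound (see [24]): for $q\le1/2$ and $\epsilon\le1/4$, a binomial variable of mean $\nu$ deviates from its mean by more than $\epsilon\nu$ with probability at least $ce^{-C\epsilon^2\nu}$.

Applied to a single $U$, this proves (ii). For (iii), take $s$ to be the largest power of two with $2^s<N$. Let $\mathcal P$ consist of the origin and all sign patterns on one subspace of size $s$, and argue in the same way.

For (i), the reverse Chernoff bound lets us assume that $\nu$ exceeds a large constant. There are at least $2^{r(m-r)}$ subspaces $U$. Choose $K$ of them, with

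$$2\le K\le e^{\nu/32},\qquad\log K\asymp\min\{rm,\nu\}.$$

Any two of the corresponding cosets differ in at least $d/s$ positions. With probability at least $1-K^2e^{-\nu/8}\ge1/2$, every pair differs in at least $\nu/2$ selected positions.

Sudakov minoration for random signs [20, Ch. 6] states that $K$ vectors $f$ with entries in $[-1,1]$ and pairwise Euclidean distances at least $a$ satisfy

$$E\max_f\langle\xi,f\rangle\ge c\min\{a\sqrt{\log K},a^2\}.$$

It follows that

$$E\max_U\Big|\sum_{i\in B_U}\rho_i\xi_i\Big|\ge c\sqrt{\nu\log K}.$$

Let $\rho'$ be an independent copy of $\rho$. The symmetric variable $\rho_i-\rho_i'$ is nonzero with probability $2q(1-q)\ge q$. By contraction, the left side above is at most $2E\Xi$, where $\Xi=\max_U|\Delta(\mathbf 1_{B_U})|$.

By (5), $E\Xi^2\le C((E\Xi)^2+\nu+1)\le C(E\Xi)^2$. The Paley–Zygmund inequality then gives $\Xi\ge c\sqrt{\nu\log K}$ with probability bounded below by an absolute constant. Thus (21) can hold with probability close to one only if

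$$\epsilon^2\nu\ge c\min\{rm,\nu\}.$$

For small $\epsilon$, this forces $M=s\nu\ge c\epsilon^{-2}srm$, which proves (i). □

## 5. CONCLUSIONS

With a global randomizer, the SRM of [1] needs $O(\epsilon^{-2}\log^2N/\log d)$ rows in place of $O(\epsilon^{-2}\log^3N)$, at the same success probability and the same order of running time. For the Walsh–Hadamard transform, this is a factor $\log d$ below what the local randomizer can achieve. At success probability $1-1/d$, the overhead over the JL lemma falls to $\log(e\log N/\log d)$, which is constant for polynomially many points.

In the range of Theorem 4.1, neither bound can be improved over the class of flat transforms. The lower bounds use the many subgroups of $\mathbb F_2^m$. They do not decide whether the overhead is needed for the cyclic Fourier transform.
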